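# SPURIOUS CRITICAL POINTS AND THE CONNECTEDNESS OF EFFICIENT SOLUTION SETS OF NONCONVEX VECTOR EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study vector optimization and equilibrium problems with compact constraint sets and cone-continuous data, ordered by an arbitrary pointed, closed, convex, and solid cone in a normed space. No convexity of the data is assumed. First, we prove that every gap in the efficient frontier forces some Gerstewitz scalarization to have a local minimizer that is not global. If there is no such minimizer, then the frontier is arcwise connected in the order-unit norm, and every component of the efficient set covers the whole frontier. Next, we consider equilibrium bifunctions on connected sets that satisfy pseudo triangle inequalities. If their scalarizations have no such minimizers and a single efficient solution is strict, then the efficient solution set is connected. If, moreover, this set is closed and all non-global critical points have index greater than $k$, then its reduced Čech cohomology vanishes up to degree $k$. This range is sharp for every $k$.

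**Keywords.** Connectedness; Efficient solution; Equilibrium problem; Morse index; Scalarization method.

## 1. INTRODUCTION

Connectedness is a basic structural question about the solutions of a vector optimization or equilibrium problem. It is hardest for efficient (Pareto) solutions, because they need not form a closed set even when the data are convex and compact.

We briefly review the known results. For convex outcome sets, connectedness and contractibility go back to Peleg [1], Naccache [2], and Luc [3], and arcwise connectedness in infinite dimensions was proved by Makarov and Rachkovski [4]. In [5], Benoist settled the long-standing case of finitely many continuous semistrictly quasiconvex criteria. He later proved that simply shaded sets in $\mathbb R^m$, ordered by the orthant, have contractible frontiers [6], and Popovici [7] obtained set-valued extensions. For equilibrium problems, Gong and Yao [8] and Xu and Zhang [9] used scalarization under convexity-type assumptions. Recent work treats weakly efficient sets of unbounded convex polynomial problems [10] and sublevel sets of invex functions [11].

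In [12], Anh *et al.* pointed out that convexity is a much stronger property than the connectedness it is used to prove. They replaced segments by connected sets, and monotonicity by conditions related to the triangle inequality. In this way they obtained the connectedness of the weakly and the strongly efficient solution sets. The efficient solution set itself was not treated. Moreover, their hypothesis still makes the upper images convex (Proposition 3.1 below). This leaves the question of what keeps an efficient set connected when no convexity is present.

We show that the obstruction lies in the non-global critical points of the scalarizations. For compact constraint sets, cone-continuous data, and any pointed, closed, convex, and solid cone, we prove three results.

* Every separation of the efficient frontier produces a non-global local minimizer (Theorem 3.1). This gives an exact criterion for the connectedness of all strictly feasible sections of the frontier (Theorem 3.2). Without such minimizers, each component of the efficient set covers the frontier (Theorem 3.3).
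* Consider an equilibrium bifunction on a connected set, with a pseudo triangle inequality and without such minimizers. The zeros of $f(\bar x,\cdot)$ at any *one* efficient solution $\bar x$ control the number of components of the whole efficient solution set (Theorem 4.1).
* Under two pseudo triangle inequalities, suppose that all non-global critical points have index greater than $k$. Then a closed efficient solution set has no cohomology relative to that zero set in degrees at most $k$ (Theorem 5.1 and Corollary 5.1). This is a theorem of Lefschetz type.

For the orthant, the connectedness of the frontier is close to [6], where the conclusion is stronger. General cones behave differently, since spheres and projective spaces occur as frontiers under our hypotheses. A Morse theory for Pareto optima was proposed by Smale [13]. It concerns local optima of smooth mappings, whereas our results concern global solutions of nonsmooth problems. The first two results need no closedness of the efficient set. We do not know whether closedness can be removed from the third when $k\ge1$.

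## 2. PRELIMINARIES

Let $\mathbb X$ and $\mathbb Y\neq\{0\}$ be normed spaces, let $\mathscr X\subset\mathbb X$ be nonempty and **compact**, and let $\mathscr C\subset\mathbb Y$ be a pointed, closed, convex, and solid cone. Interiors and boundaries of subsets of $\mathscr X$ are relative to $\mathscr X$. We write $y\le y'$, $y<y'$, and $y\ll y'$ when $y'-y$ lies in $\mathscr C$, $\mathscr C\setminus\{0\}$, and $\operatorname{int}\mathscr C$, respectively.

Fix $e\in\operatorname{int}\mathscr C$. The Gerstewitz function [14] and the order-unit norm are
$$\xi(y):=\min\{t\in\mathbb R:y\le te\},\qquad \|y\|_e:=\max\{\xi(y),\xi(-y)\}.$$
One has $\xi(y)\le0$ iff $y\le0$, and $\xi(y)<0$ iff $y\ll0$. The function $\xi$ is the oriented distance to $-\mathscr C$ used in [12], computed in the norm $\|\cdot\|_e$.

**From now on $\mathbb Y$ carries the norm $\|\cdot\|_e$.** The cone remains closed and keeps its interior. Every $\mathscr C$-continuous mapping [12, Definition 2.2] becomes continuous, so we simply speak of continuous mappings. If $g:\mathscr X\to\mathbb Y$ is continuous for the original norm, then both norms induce the same topology on the compact set $g(\mathscr X)$.

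Let $g:\mathscr X\to\mathbb Y$ be continuous. Its *efficient set* and *frontier* are
$$\mathrm{Eff}(g):=\{x\in\mathscr X:\text{no }z\in\mathscr X\text{ has }g(z)<g(x)\},\qquad M=M(g):=g(\mathrm{Eff}(g)).$$
For $\alpha\in\mathbb Y$, put
$$L(\alpha):=\{x:g(x)\le\alpha\},\qquad U(\alpha):=\{x:g(x)\ll\alpha\},$$
$$E(\alpha):=\{y\in M:y\le\alpha\},\qquad E^\circ(\alpha):=\{y\in M:y\ll\alpha\},$$
and let $\Omega:=\{\alpha:U(\alpha)\ne\emptyset\}$. For $y\in M$, the set $L(y)=g^{-1}(y)$ is called an *efficient fiber*. If $y\ll\alpha$ and $\alpha_t:=y+t(\alpha-y)$, then
$$U(\alpha_t)=\bigcup_{s<t}L(\alpha_s),\qquad L(\alpha_t)=\bigcap_{s>t}L(\alpha_s).\tag{2.1}$$

**Lemma 2.1.**

(a) *For each $x\in\mathscr X$, there is $z\in\mathrm{Eff}(g)$ with $g(z)\le g(x)$.*

(b) *If $y\in M$ and $O\supset g^{-1}(y)$ is open, then $L(y+\varepsilon e)\subset O$ for small $\varepsilon>0$. In particular, $\operatorname{diam}g(L(y+\varepsilon e))\to0$ as $\varepsilon\downarrow0$.*

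(c) *$M$ is separable and completely metrizable.*

*Proof.* By compactness, every chain in $g(L(g(x)))$ has a lower bound in this set, so Zorn's lemma gives (a). The compact sets $L(y+\varepsilon e)$ decrease to $g^{-1}(y)$, which gives (b). Finally, the sets $\{y\in g(\mathscr X):\operatorname{diam}g(L(y))<1/n\}$ are open in the compact metric space $g(\mathscr X)$, and their intersection is $M$. □

**Lemma 2.2** (Mazurkiewicz–Moore–Menger; see [15, §50]). *In a locally connected, completely metrizable space, every connected open set is arcwise connected.*

A local minimizer that is not global is called *spurious*. The *scalarizations* of $g$ are the functions $\varphi_\alpha(x):=\xi(g(x)-\alpha)$, $\alpha\in\mathbb Y$. For the orthant and $e=(1,\dots,1)$, they are the Chebyshev functions $\max_i(g_i(x)-\alpha_i)$.

**Definition 2.1.** The mapping $g$ satisfies

(a) *condition* (LG) if no $\varphi_\alpha$ has a spurious local minimizer on $\mathscr X$;

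(b) *condition* (wLG) if no point of $M$ is a spurious local minimizer of a function $\xi(\cdot-\alpha)$ on $g(\mathscr X)$.

**Remark 2.1.** Since $\varphi_{\alpha+te}=\varphi_\alpha-t$, condition (LG) says that $L(\alpha)=\operatorname{cl}U(\alpha)$ for all $\alpha\in\Omega$. Likewise, (wLG) says that $E(\alpha)\subset\operatorname{cl}g(U(\alpha))$ for all $\alpha\in\Omega$. Thus (LG) implies (wLG). Descriptions of the local-global property by level sets go back to Zang and Avriel [16].

## 3. GAPS IN THE EFFICIENT FRONTIER

Throughout this section, $g:\mathscr X\to\mathbb Y$ is continuous. If the frontier splits into two compact pieces, one finds a spurious local minimizer by minimizing a suitable scalarization over one piece. In general such a minimum is not attained. The following theorem overcomes this difficulty. It applies to the whole frontier, because $M=E^\circ(te)$ for large $t$.

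**Theorem 3.1.** *Suppose that $E^\circ(\alpha_0)$ is the union of disjoint, nonempty, relatively open sets $A$ and $B$. After possibly interchanging $A$ and $B$, there is $\alpha\ll\alpha_0$ such that*
$$\emptyset\ne E^\circ(\alpha)\subset A\quad\text{and}\quad E(\alpha)\cap B\ne\emptyset.\tag{3.1}$$
*Every $x$ with $g(x)\in E(\alpha)\cap B$ is a spurious local minimizer of $\varphi_\alpha$.*

*Proof.* Call a vector $\beta\ll\alpha_0$ *mixed* if $E^\circ(\beta)$ meets both $A$ and $B$. Call it *pure* if $E(\beta)$ is contained in $A$ or in $B$. The mixed vectors form an open set, which contains $\alpha_0-\varepsilon e$ for small $\varepsilon>0$.

By Lemma 2.1(b), for each $y\in E^\circ(\alpha_0)$ the vector $y+\varepsilon e$ is pure when $\varepsilon>0$ is small. By separability, there are pure vectors $c_1,c_2,\dots$ such that the sets $E^\circ(c_j)$ cover $E^\circ(\alpha_0)$.

**Step 1.** There are a mixed vector $\bar\beta$ and a pure vector $c$ such that
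$$L(\beta)\cap L(c)\ne\emptyset\quad\text{for every mixed }\beta\le\bar\beta.\tag{3.2}$$

Start from any mixed $\beta_0$. Given $\beta_{j-1}$, choose, if possible, a mixed $\beta_j\le\beta_{j-1}$ with $L(\beta_j)\cap L(c_j)=\emptyset$. If this is impossible, put $\beta_j:=\beta_{j-1}$.

The nonempty compact sets $L(\beta_j)$ decrease. By Lemma 2.1(a), their intersection contains an efficient point $x$. Then $g(x)\in E^\circ(c_j)$ for some $j$, and so $x\in L(\beta_j)\cap L(c_j)$. The choice at stage $j$ was therefore impossible. Hence (3.2) holds with $\bar\beta=\beta_j$ and $c=c_j$.

**Step 2.** We prove (3.1).

Name the two sets so that $E(c)\subset B$. Take $p\in A\cap E^\circ(\bar\beta)$, and put $\gamma_t:=p+t(\bar\beta-p)$ for $0<t\le1$. Each $E^\circ(\gamma_t)$ contains $p$. The set of those $t$ for which $\gamma_t$ is mixed is open in $(0,1]$, is upward closed, and contains $1$. By Lemma 2.1(b), it omits all small $t$. It thus equals $(\tau,1]$ for some $\tau\in(0,1)$.

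Put $\alpha:=\gamma_\tau$. Since $\alpha$ is not mixed, $p\in E^\circ(\alpha)\subset A$. By (3.2), (2.1), and compactness,
$$L(\alpha)\cap L(c)=\bigcap_{\tau<t\le1}\big(L(\gamma_t)\cap L(c)\big)\ne\emptyset.$$
By Lemma 2.1(a), this set contains an efficient point. Its value lies in $E(\alpha)\cap B$.

**Step 3.** Let $g(x)\in E(\alpha)\cap B$, and choose a pure $c'\gg g(x)$, so that $E(c')\subset B$. If $U(c')\cap U(\alpha)$ were nonempty, Lemma 2.1(a) would give a point of $B\cap E^\circ(\alpha)$. Therefore $\varphi_\alpha\ge0$ on the neighborhood $U(c')$ of $x$. On the other hand, $\varphi_\alpha(x)\le0$ and $\min\varphi_\alpha<0$. □

The successive choice in Step 1 is in the spirit of the Brézis–Browder ordering principle [17].

**Theorem 3.2.** *The following statements are equivalent.*

(a) *$E(\alpha)$ is connected for every $\alpha\in\Omega$.*

(b) *For every $\alpha\in\Omega$, each nonempty relatively clopen subset of $E(\alpha)$ meets $E^\circ(\alpha)$.*

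*They hold under* (wLG). *Whenever they hold, $M$ and all sets $E^\circ(\alpha)$, $\alpha\in\Omega$, are arcwise connected and locally arcwise connected.*

*Proof.* Since $E^\circ(\alpha)\neq\emptyset$ for $\alpha\in\Omega$, (a) implies (b).

Assume (b). If some $E^\circ(\alpha_0)$ were disconnected, Theorem 3.1 would give a nonempty clopen subset $E(\alpha)\cap B$ of $E(\alpha)$ missing $E^\circ(\alpha)$, with $\alpha\in\Omega$. So every $E^\circ(\alpha)$ is connected. For $\alpha\in\Omega$, each nonempty clopen subset of $E(\alpha)$ then contains $E^\circ(\alpha)$, and (a) follows.

By Lemma 2.1(b), the connected open sets $E^\circ(y+\varepsilon e)$ form a neighborhood base at $y\in M$. Lemmas 2.1(c) and 2.2 now give the last assertion.

Finally, assume (wLG), and let $\alpha\in\Omega$ and $y\in E(\alpha)$. Take $w_n\in g(U(\alpha))$ with $w_n\to y$, and $y_n\in M$ with $y_n\le w_n$. Then $y_n\in E^\circ(\alpha)$, and $y_n\to y$ by Lemma 2.1(b). Thus $E^\circ(\alpha)$ is dense in $E(\alpha)$, which implies (b). □

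To pass from the frontier to the efficient set, one usually assumes that all efficient fibers are connected. Under (LG), one connected fiber is enough. The reason is that each isolated part of a fiber persists under perturbation.

**Lemma 3.1.** *Let $y\in M(g)$, and let $O\subset\mathscr X$ be an open set that meets $g^{-1}(y)$ and whose boundary does not. Then there is $\varepsilon>0$ with the following property. If $h:\mathscr X\to\mathbb Y$ is continuous, satisfies* (LG), *and $\max_{\mathscr X}\|h-g\|_e<\varepsilon$, then every $y'\in M(h)$ with $y'\ll y+\varepsilon e$ belongs to $h(O)$.*

*Proof.* We indicate the mapping by a subscript. By Lemma 2.1(b), choose $\varepsilon$ so that $L_g(y+2\varepsilon e)$ misses $\operatorname{bd}O$, and put $\alpha:=y+\varepsilon e$. Then $L_h(\alpha)$ meets $O$ and misses $\operatorname{bd}O$.

Put $\alpha_t:=y'+t(\alpha-y')$. By compactness, there is a least $\tau\in[0,1]$ for which $L_h(\alpha_\tau)$ meets $\operatorname{cl}O$. The common points lie in $O$. If $\tau>0$, then $U_h(\alpha_\tau)\ne\emptyset$, so (LG) shows that $U_h(\alpha_\tau)$ meets $O$. By (2.1), this contradicts the minimality of $\tau$. Hence $\tau=0$, and $O$ meets $L_h(y')=h^{-1}(y')$. □

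**Theorem 3.3.** *Assume* (LG). *For every $x\in\mathrm{Eff}(g)$ and every $y\in M$, some compact connected subset of $\mathrm{Eff}(g)$ contains $x$ and meets $g^{-1}(y)$. In particular, $\mathrm{Eff}(g)$ is connected if one efficient fiber is connected.*

*Proof.* We may assume $y\neq g(x)$. By Theorem 3.2, an arc $J\subset M$ joins $g(x)$ to $y$. The set $K:=g^{-1}(J)$ is a compact subset of $\mathrm{Eff}(g)$.

Let $P$ be a clopen subset of $K$ containing $x$. Choose an open set $O\supset P$ whose closure misses $K\setminus P$. Lemma 3.1 with $h=g$, applied at each point of $g(P)$, shows that $g(P)$ is open in $J$. It is also compact, so $g(P)=J$. Thus every such $P$ meets $g^{-1}(y)$.

These sets $P$ are closed under finite intersections, and their intersection is the component of $x$ in $K$. By compactness, this component meets $g^{-1}(y)$. □

We now compare our conditions with earlier ones. Following [12, Definition 3.3], $g$ is *naturally quasi connected $\mathscr C$-convex* if any $x_1,x_2\in\mathscr X$ lie in a connected set $K\subset\mathscr X$ with $g(K)\subset[g(x_1),g(x_2)]-\mathscr C$. Here the brackets denote a line segment.

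**Proposition 3.1.**

(a) *If $g$ is naturally quasi connected $\mathscr C$-convex, then $g(\mathscr X)+\mathscr C$ is convex,* (wLG) *holds, and all sets $L(\alpha)$ are connected.*

(b) *Suppose that, whenever $g(x)\le\alpha$ and $g(z)\ll\alpha$, some connected set $K\ni x,z$ satisfies $K\setminus\{x\}\subset U(\alpha)$. Then* (LG) *holds, and all sets $L(\alpha)$ are connected.*

*Proof.* (a) Take $x_1,x_2$ and $K$ as in the definition. If $x_1,x_2\in L(\alpha)$, then $K\subset L(\alpha)$, so $L(\alpha)$ is connected.

For $y\in[g(x_1),g(x_2)]$, the two sets $\{x\in K:g(x)\in[g(x_i),y]-\mathscr C\}$ are nonempty, are closed in $K$, and cover $K$. They have a common point $x$. The set of $w\in[g(x_1),g(x_2)]$ with $g(x)\le w$ is convex and meets both subsegments, so it contains $y$. This proves convexity.

Now let $y\in E(\alpha)$ and $w\in g(U(\alpha))$. For $0<t\le 1$, there is $x_t$ with $g(x_t)\le(1-t)y+tw\ll\alpha$. By Lemma 2.1(b), $g(x_t)\to y$ as $t\downarrow0$, which gives (wLG).

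(b) For $\alpha\in\Omega$, the hypothesis shows that $L(\alpha)$ is connected and equals $\operatorname{cl}U(\alpha)$. Any other nonempty $L(\alpha)$ is the decreasing intersection of the compact connected sets $L(\alpha+\varepsilon e)$. □

**Remark 3.1.** Finitely many continuous semistrictly quasiconvex criteria on a convex set satisfy the hypothesis of (b), with $K$ a segment. So Theorems 3.2 and 3.3 contain the connectedness theorem of [5] for such criteria on compact convex sets.

**Example 3.1.** Convexity of the level sets cannot replace (wLG). Let $\mathscr X=[0,3]$, $\mathscr C=\mathbb R^2_+$, $e=(1,1)$, and $g(t)=(t,h(t))$, where $h(t)$ equals $2-t$, $1$, and $3-t$ on $[0,1]$, $[1,2]$, and $[2,3]$, respectively. All level sets are intervals, but $\mathrm{Eff}(g)=[0,1]\cup(2,3]$. The point $t=1$ is a spurious local minimizer for $\alpha=(5/2,1)$. No point of $(2,3]$ is one for any $\alpha$, so the roles of $A$ and $B$ in Theorem 3.1 cannot be prescribed.

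General cones also give a result about scalar functions.

**Corollary 3.1.** *Let $h:\mathscr X\to\mathbb R$ be continuous and $\varepsilon>0$. If no function $h+\varepsilon\|\cdot-u\|$, $u\in\mathbb X$, has a spurious local minimizer on $\mathscr X$, then the set of Ekeland points*
$$\{x\in\mathscr X:h(z)+\varepsilon\|z-x\|>h(x)\ \text{ for all }z\in\mathscr X\setminus\{x\}\}$$
*is arcwise connected.*

*Proof.* Take $\mathbb Y=\mathbb X\times\mathbb R$, $\mathscr C=\{(v,r):\varepsilon\|v\|\le r\}$, $e=(0,1)$, and $g(x)=(x,h(x))$. Then $\varphi_{(u,r)}=h+\varepsilon\|\cdot-u\|-r$. The displayed set is $\mathrm{Eff}(g)$, which is homeomorphic to $M$. Apply Theorem 3.2. □

## 4. CONNECTEDNESS OF EFFICIENT SOLUTION SETS OF VECTOR EQUILIBRIUM PROBLEMS

In Sections 4 and 5, $f:\mathscr X\times\mathscr X\to\mathbb Y$ is **continuous and satisfies $f(x,x)=0$** for all $x$. We consider the problem

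(VEP) find $\bar x\in\mathscr X$ such that $f(\bar x,z)\notin-\mathscr C\setminus\{0\}$ for all $z\in\mathscr X$.

Its solutions are called *efficient*, and they form the set $\mathrm{Eff}(\mathscr X,f)$. Replacing $\mathscr C\setminus\{0\}$ by $\operatorname{int}\mathscr C$ defines the weakly efficient set $\mathrm{WEff}(\mathscr X,f)$. For an efficient solution $\bar x$, put
$$Z(\bar x):=\{z\in\mathscr X:f(\bar x,z)=0\}.$$
This is an efficient fiber of $f(\bar x,\cdot)$. We call $\bar x$ *strict* if $Z(\bar x)=\{\bar x\}$.

**Definition 4.1** (cf. [12, Definition 4.2]). Let $\mathscr D$ be one of $\mathscr C$, $\mathscr C\setminus\{0\}$, and $\operatorname{int}\mathscr C$. The bifunction $f$ satisfies the *$\mathscr D$-pseudo triangle inequality* if, for all $x,y,z\in\mathscr X$,
$$f(y,z)\in-\mathscr D\ \Longrightarrow\ f(x,z)-f(x,y)\in-\mathscr D.$$

All three versions follow from the triangle inequality $f(x,z)\le f(x,y)+f(y,z)$. In particular, they hold for vector optimization problems, where $f(x,z)=g(z)-g(x)$.

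**Theorem 4.1.** *Let $\mathscr X$ be connected, and let $f$ satisfy the $(\mathscr C\setminus\{0\})$-pseudo triangle inequality. Then $\mathrm{Eff}(\mathscr X,f)$ is nonempty, and the following statements hold.*

(a) *If every $f(x,\cdot)$ satisfies* (wLG) *and has connected efficient fibers, then $\mathrm{Eff}(\mathscr X,f)$ is connected.*

(b) *If every $f(x,\cdot)$ satisfies* (LG) *and $\bar x$ is an efficient solution, then each nonempty relatively clopen subset of $\mathrm{Eff}(\mathscr X,f)$ meets $Z(\bar x)$. Hence, if $Z(\bar x)$ has $n<\infty$ components, then $\mathrm{Eff}(\mathscr X,f)$ has at most $n$. In particular, it is connected if one efficient solution is strict.*

*Proof.* Write $S:=\mathrm{Eff}(\mathscr X,f)$ and $S(x):=\mathrm{Eff}(f(x,\cdot))$.

**Step 1.** $S=\bigcup_{x\in\mathscr X}S(x)\neq\emptyset$.

If $y\in S(x)$ and $f(y,z)<0$, then $f(x,z)<f(x,y)$, which is impossible. So $S(x)\subset S$. Conversely, $x\in S$ implies $x\in S(x)$, because $f(x,x)=0$. Each $S(x)$ is nonempty by Lemma 2.1(a).

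Now assume the hypothesis of (a) or (b). Fix a nonempty clopen subset $P$ of $S$, and put $\mathscr X_P:=\{x:S(x)\cap P\ne\emptyset\}$.

**Step 2.** If $x\in\mathscr X_P$, then $P$ meets every efficient fiber of $f(x,\cdot)$. In case (a), $S(x)\subset P$.

In case (b), this follows from Theorem 3.3. In case (a), $f(x,\cdot)$ restricts to a closed mapping from $S(x)$ onto its frontier, with connected fibers. The frontier is connected by Theorem 3.2, and hence so is $S(x)$.

**Step 3.** $\mathscr X_P$ is closed.

Let $x_n\in\mathscr X_P$ converge to $x$, and take $z\in S(x)$. By Lemma 2.1(a) and Step 2, there are $z_n\in P$ with $f(x_n,z_n)\le f(x_n,z)$. A cluster point $z'$ of $(z_n)$ satisfies $f(x,z')\le f(x,z)$. Thus $z'\in S(x)\subset S$. Since $P$ is closed in $S$, we get $z'\in P$.

**Step 4.** $\mathscr X_P$ is open.

In case (a), its complement is $\mathscr X_{S\setminus P}$, which is closed by Step 3.

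In case (b), take $x\in\mathscr X_P$ and $z\in S(x)\cap P$. Let $F$ be the fiber of $f(x,\cdot)$ over $y:=f(x,z)$. The compact set $F\cap P$ misses $\operatorname{cl}(S\setminus P)$. So it has an open neighborhood $O$ whose closure misses $S\setminus P$. Then $\operatorname{bd}O$ misses $F$. Let $\varepsilon$ be given by Lemma 3.1.

For $x'$ near $x$, we have $\max\|f(x',\cdot)-f(x,\cdot)\|_e<\varepsilon$. The frontier of $f(x',\cdot)$ contains a point $y'\le f(x',z)\ll y+\varepsilon e$. By Lemma 3.1, $y'$ is attained in $O$, and hence at a point of $S(x')\cap O\subset P$.

**Step 5.** Since $\mathscr X$ is connected, $\mathscr X_P=\mathscr X$. In case (a), Steps 1 and 2 give $P=S$. In case (b), Step 2 at $x=\bar x$ shows that $P$ meets $Z(\bar x)$. So $P$ contains a component of $Z(\bar x)$, and $S$ cannot be partitioned into more than $n$ nonempty clopen sets. A partition with the largest possible number of members consists of connected sets. □

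Combining Theorem 4.1(a) with Proposition 3.1(a), we obtain the result for efficient solutions in the setting of [12].

**Corollary 4.1.** *Let $\mathscr X$ be connected. If $f$ satisfies the $(\mathscr C\setminus\{0\})$-pseudo triangle inequality and is naturally quasi connected $\mathscr C$-convex in the second component, then $\mathrm{Eff}(\mathscr X,f)$ is nonempty and connected.*

**Remark 4.1.** If each $f(x,\cdot)$ is also downward directed, then every efficient solution $\bar x$ satisfies $f(\bar x,\cdot)\ge0$. So Corollary 4.1 contains [12, Theorem 4.4].

**Example 4.1.** The pseudo triangle inequality cannot be dropped. Let $\mathscr X=[-1,1]$, $\mathscr C=\mathbb R_+$, and $f(x,z)=x(x-z)$. Each $f(x,\cdot)$ is affine, and the solution $1$ is strict, but $\mathrm{Eff}(\mathscr X,f)=\{-1,0,1\}$.

## 5. HIGHER CONNECTEDNESS OF EFFICIENT SOLUTION SETS

Local minimizers are critical points of index zero. We now show that excluding critical points of higher index removes holes of higher dimension.

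Let $H^*$ denote Čech cohomology with coefficients in a fixed nonzero abelian group. On metric spaces it agrees with Alexander–Spanier and sheaf cohomology. Groups of negative degree are zero.

**Definition 5.1.** Let $\varphi:\mathscr X\to\mathbb R$ be continuous and $c=\varphi(z)$. The *critical groups* of $\varphi$ at $z$ are
$$\varinjlim_{O}H^j\big(O\cap\{\varphi\le c\},\,O\cap\{\varphi<c\}\big),$$
where $O$ runs through the open neighborhoods of $z$. The *index* of $z$ is the least $j$ for which this group is nonzero, and is $\infty$ if there is none. A continuous mapping $g$ satisfies *condition* $(\mathrm{LG}_k)$ if, for each $\alpha$, every point that is not a global minimizer of $\varphi_\alpha$ has index greater than $k$.

The index is zero exactly at local minimizers, so $(\mathrm{LG}_0)$ is (LG). For a smooth function on a manifold without boundary, regular points have index $\infty$, and Morse–Bott critical points have their usual index.

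Besides the exact sequence of a triple and the Mayer–Vietoris sequence for compact pairs, we use the following standard facts; see [18, Chapter II] and [19, Chapter II].

* **(F1)** If compact pairs $(K_n,F_n)$ decrease to $(K,F)$, then $H^j(K,F)=\varinjlim H^j(K_n,F_n)$.
* **(F2)** Let $V=\bigcup K_n$, where $F\subset K_1$ and all $K_n$ are compact, and $K_n\subset\operatorname{int}_VK_{n+1}$. If $H^{j-1}(K_n,F)=0$ for all $n$, then $H^j(V,F)\to\varprojlim H^j(K_n,F)$ is injective. This follows from the Milnor exact sequence.
* **(F3)** If $O$ is open and all points of $O\cap\{\varphi=c\}$ have index greater than $k$, then $H^j(O\cap\{\varphi\le c\},O\cap\{\varphi<c\})=0$ for $j\le k$. This follows from the local-to-global spectral sequence, since the critical groups are the stalks of the local cohomology sheaves supported on $\{\varphi=c\}$.

Assume that $f$ satisfies the $\mathscr C$-pseudo triangle inequality. Then
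$$z\sqsubseteq x\iff f(x,z)\le0$$
defines a closed preorder on $\mathscr X$. Put ${\downarrow}K:=\{z:z\sqsubseteq x\text{ for some }x\in K\}$, and call $K$ a *lower set* if ${\downarrow}K=K$. Each level set
$$L(x,\alpha):=\{z:f(x,z)\le\alpha\}$$
is a closed lower set, and ${\downarrow}x=L(x,0)$. If compact sets $K_n$ decrease to $K$, then the sets ${\downarrow}K_n$ are compact and decrease to ${\downarrow}K$. In particular, every closed lower set is the intersection of a decreasing sequence of closed lower neighborhoods.

The next lemma adapts an argument of Wallace [20].

**Lemma 5.1.** *Let $N\subset\mathscr X$ be closed, and suppose that $H^j({\downarrow}z,N\cap{\downarrow}z)=0$ for all $z\in\mathscr X$ and $j\le i$. Then $H^j(W,N\cap W)=0$ for all closed lower sets $W$ and all $j\le i$.*

*Proof.* We use induction on $j$. Let $u\in H^j(W,N\cap W)$. For each $z\in W$, the class $u$ vanishes on ${\downarrow}z$. By (F1), it vanishes on ${\downarrow}K_z$ for some compact neighborhood $K_z$ of $z$ in $W$. Finitely many of these closed lower sets cover $W$.

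If $u$ vanishes on closed lower subsets $W_1$ and $W_2$ of $W$, then it vanishes on $W_1\cup W_2$. Indeed, the preceding term $H^{j-1}(W_1\cap W_2,N\cap W_1\cap W_2)$ of the Mayer–Vietoris sequence is zero by induction. Hence $u=0$. □

**Theorem 5.1.** *Let $k\ge0$. Assume that*

(i) *$f$ satisfies the $\mathscr C$- and $(\mathscr C\setminus\{0\})$-pseudo triangle inequalities;*

(ii) *$f(x,\cdot)$ satisfies $(\mathrm{LG}_k)$ for every $x\in\mathscr X$.*

*Let $N$ be a closed lower set containing $\mathrm{Eff}(\mathscr X,f)$. Then*
$$H^j\big(N\cap L(x,\alpha),F\big)=0\tag{5.1}$$
*for all $j\le k$, $x\in\mathscr X$, $\alpha\in\mathbb Y$, and efficient fibers $F\subset L(x,\alpha)$ of $f(x,\cdot)$. In particular, $H^j(N,Z(\bar x))=0$ for $j\le k$ and every efficient solution $\bar x$.*

*Proof.* Let $\mathscr N$ be the family of all closed lower sets containing $\mathrm{Eff}(\mathscr X,f)$. Its members contain all efficient fibers, by Step 1 of the proof of Theorem 4.1, which does not use connectedness. We prove (5.1) by induction on the degree, simultaneously for all $N\in\mathscr N$ and all $x,\alpha,F$. Let $0\le i\le k$, and assume (5.1) in all degrees below $i$.

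Let $F$ be the fiber of $f(x,\cdot)$ over $y$. Since $L(x,\alpha)=\bigcap_{\varepsilon>0}L(x,\alpha+\varepsilon e)$, by (F1) it suffices to treat $\alpha\gg y$. For $t\in[0,1]$, put
$$\alpha_t:=y+t(\alpha-y),\qquad L_t:=L(x,\alpha_t),\qquad U_t:=\{z:f(x,z)\ll\alpha_t\}.$$

**Step 1.** We prove $H^i(N\cap L_1,F)=0$ under the additional assumption that
$$H^i(W\cap L_t,F)\to H^i(N\cap L_t,F)\ \text{ is injective whenever } N\subset W\in\mathscr N,\ t\in[0,1].\tag{5.2}$$

Let $u\in H^i(N\cap L_1,F)$. By (F1), $u$ extends to a class $w\in H^i(W\cap L_1,F)$, where $W\in\mathscr N$ is a neighborhood of $N$. Let $T$ be the set of $t\in[0,1]$ for which $u$ vanishes on $(N\cap L_t,F)$. Since $L_0=F$, the set $T$ is an interval containing $0$. It is open in $[0,1]$ by (F1). Put $\tau:=\sup T>0$. It suffices to show $\tau\in T$, for then $\tau=1$.

By (5.2), $w$ vanishes on $(W\cap L_s,F)$ for every $s<\tau$. The induction hypothesis for $W$ gives $H^{i-1}(W\cap L_s,F)=0$. By (2.1) and (F2), $w$ vanishes on $(W\cap U_\tau,F)$.

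Put $O:=\operatorname{int}W$. The function $\xi(f(x,\cdot)-\alpha_\tau)$ is negative on $F$, so none of its zeros is a global minimizer. By (ii) and (F3), $H^i(O\cap L_\tau,O\cap U_\tau)=0$. Therefore the restriction
$$H^i(O\cap L_\tau,F)\longrightarrow H^i(O\cap U_\tau,F)$$
is injective, and $w$ vanishes on $(O\cap L_\tau,F)$. Since $N\subset O$, we obtain $\tau\in T$.

**Step 2.** For $N=\mathscr X$, condition (5.2) is trivial. Thus (5.1) holds in degree $i$ for $N=\mathscr X$ and all $x,\alpha,F$.

**Step 3.** Every $N\in\mathscr N$ satisfies (5.2).

Let $z\in\mathscr X$. By Lemma 2.1(a), the set ${\downarrow}z=L(z,0)$ contains an efficient fiber $F'$ of $f(z,\cdot)$. For $j\le i$, consider the exact sequence
$$H^{j-1}(N\cap{\downarrow}z,F')\longrightarrow H^j({\downarrow}z,N\cap{\downarrow}z)\longrightarrow H^j({\downarrow}z,F').$$
The first group vanishes by the induction hypothesis. The last vanishes by that hypothesis and Step 2. So the middle group vanishes.

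Lemma 5.1, applied to the closed lower set $W\cap L_t$, now gives $H^i(W\cap L_t,N\cap L_t)=0$. The exact sequence of the triple $(W\cap L_t,N\cap L_t,F)$ yields (5.2).

Steps 1 and 3 complete the induction. For the last assertion, take $x=\bar x$, $F=Z(\bar x)$, and $\alpha=te$ with $t$ so large that $L(\bar x,\alpha)=\mathscr X$. □

**Corollary 5.1.** *Assume* (i) *and* (ii) *of Theorem 5.1, and let $\bar x$ be an efficient solution. Let $N$ be either*

(a) *$\mathrm{Eff}(\mathscr X,f)$, provided that this set is closed; or*

(b) *$\mathrm{WEff}(\mathscr X,f)$, provided that $f$ also satisfies the $\operatorname{int}\mathscr C$-pseudo triangle inequality.*

*Then $H^j(N)\to H^j(Z(\bar x))$ is bijective for $j<k$ and injective for $j=k$. If $\bar x$ is strict, then $\widetilde H^j(N)=0$ for all $j\le k$.*

*Proof.* If $y\sqsubseteq x$ and $f(y,z)<0$, then $f(x,z)<f(x,y)\le0$. So $\mathrm{Eff}(\mathscr X,f)$ is a lower set. In case (b), the same argument with $\ll$ shows that $\mathrm{WEff}(\mathscr X,f)$ is a lower set. It is closed by continuity and contains $\mathrm{Eff}(\mathscr X,f)$. Apply Theorem 5.1 and the exact sequence of the pair $(N,Z(\bar x))$. □

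In the following examples, $f(x,z)=g(z)-g(x)$.

**Example 5.1.** The range of degrees is sharp for every $k$. Let $\mathscr X$ be the Euclidean unit sphere $S^{k+1}\subset\mathbb R^{k+2}$, let $\mathscr C=\{(v,r):\|v\|\le r\}$ and $e=(0,1)$, and let $g(x)=(x,0)$. Every point is a strict efficient solution.

The function $\varphi_{(u,r)}(x)=\|x-u\|-r$ is constant if $u=0$. Otherwise it has the sublevel sets of $-\langle\cdot,u\rangle$, so its only non-global critical point is its maximizer, of index $k+1$. Thus $(\mathrm{LG}_k)$ holds, while $H^{k+1}(\mathrm{Eff}(\mathscr X,f))\ne0$. For this cone and mappings of the form $x\mapsto(x,0)$, condition (LG) is closely related to Banchoff's spherical two-piece property [21].

**Example 5.2.** Let $\mathscr X$ be the set of rank-one orthogonal projections $vv^*$ on $\mathbb C^n$, $n\ge2$. Let $g$ be its inclusion into the Hermitian matrices, ordered by the positive semidefinite cone.

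Each $\alpha\in\Omega$ is positive definite, and $vv^*\le\alpha$ iff $v^*\alpha^{-1}v\le1$. The same equivalence holds with $\ll$ and strict inequality. A complex Rayleigh quotient is a Morse–Bott function whose non-minimal critical points have index at least $2$. So $(\mathrm{LG}_1)$ holds. The efficient set is $\mathbb CP^{n-1}$, whose first nonzero reduced cohomology group has degree $2$.

**Example 5.3.** Acyclicity of the level sets cannot replace $(\mathrm{LG}_k)$, even for closed efficient sets. Let $\mathscr X=[0,2]$, $\mathscr C=\mathbb R^2_+$, and $g(t)=(\min\{t,1\},\min\{2-t,1\})$. All level sets are intervals, but the efficient set is $\{0,2\}$, and both solutions are strict.
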